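\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Simplex Subdivisions and the Power of Linear Programs\\ in Nonnegativity Decision of Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\noindent\small{\bf Abstract}
This paper compares two ways of proving that a form is nonnegative on $\R^n$: subdividing simplexes adaptively, and solving a linear program fixed before the form is known. The number of variables and the even degree are fixed, and exponents may depend on them. It is proven that the two costs are polynomially equivalent on every rotation-invariant class of positive definite forms, for any convergent self-similar subdivision whose simplexes stay well shaped. One linear program of size polynomial in $N$ certifies all forms that need at most $N$ simplexes on average over rotations. Conversely, if a linear program of size $N$ certifies a fraction $\theta$ of the rotations of a single form, then polynomially many simplexes in $N/\theta$ suffice for that form. The construction also gives an explicit hierarchy of linear programs for minimizing a form on the sphere. Its $J$-th member has size $J(\log J)^{O(1)}$, and its error is at most $2^{-J}$ for large $J$ whenever the first nonconstant Taylor term at every minimizer is positive definite, as it is for generic forms. If this condition fails for a nonconstant form, then for almost every rotation of the form any given hierarchy of linear programs converges at most polynomially in its size.}

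\section{Introduction}

Nonnegativity of polynomials is a basic constraint in control and in global optimization. Two families of methods prove it by checking signs alone.

The first family is adaptive. It began with the successive difference substitution of Yang \cite{Yang} and its weighted version \cite{Yao}. Hou and Xu \cite{HX} identified such substitutions with self-similar subdivisions of the simplex, showed that every convergent one terminates on positive definite forms, and compared three of them by experiment. This leaves open what the method costs on a given form, which subdivision is best, and how the method compares with other certificates.

The second family consists of linear programs (LPs), such as those given by P\'olya's theorem \cite{KLP} or by a fixed subdivision \cite{BD,ADHS}. An LP is written down in advance and is linear in the coefficients, so it can impose nonnegativity on an unknown form. For these hierarchies the known size bounds at accuracy $\eps$ are powers of $1/\eps$, whereas an adaptive subdivision spends only $O(\log(1/\eps))$ simplexes at a nondegenerate minimum. Ben-Tal and Nemirovski \cite{BN} reached size $O(\log(1/\eps))$ for second-order cones, hence for binary quadratic forms. The lower bounds \cite{BFPS,Faw} for general LPs concern a growing number of variables.

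This paper shows that, for a fixed number of variables and a fixed even degree, the two families have the same power on rotation-invariant classes of forms (Theorem \ref{main}). Both are governed by one integral $\Gamma(F)$, which measures how closely the complex zeros of a positive definite form $F$ approach the real sphere.
\begin{itemize}
\item On average over the rotations of $F$, every convergent self-similar subdivision needs at least $c\Gamma(F)$ simplexes. The midpoint subdivision always needs at most $C\Gamma(F)$.
\item A single LP of size $N^C$ certifies every $F$ with $\Gamma(F)\le N$.
\item An LP that certifies half of the rotations of $F$ has size at least $c\Gamma(F)^c$, whatever auxiliary variables it uses.
\end{itemize}
These statements hold form by form. They determine exactly the forms for which, in almost every position, LPs can converge exponentially (Theorem \ref{dich}).

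The results are analogous to the theorem that the Sherali--Adams hierarchy is as strong as all polynomial-size LPs for constraint satisfaction \cite{CLRS}, and to the generic finite convergence of Lasserre's semidefinite hierarchy \cite{Nie}. The use of one block of variables per scale comes from \cite{BN}, see also \cite{KP,FSP}. There it rests on an exact symmetry; here it rests on the growth of a polynomial away from its complex zeros. Upper bounds for subdivisions by integrals are known as continuous amortization \cite{BKY,BGT}. The lower bound for LPs starts from the factorization of Yannakakis \cite{Yan}, and samples a set by a random arc, in the spirit of \cite{KR}.

Section 2 determines the cost of subdivisions. Section 3 introduces LPs and the folding of a subdivision. Sections 4 and 5 prove the two directions of the equivalence. Section 6 presents the explicit hierarchy, and Section 7 gives examples.

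\section{Simplex subdivisions and their cost}

Fix $n\ge2$ and an even $d\ge2$, and put $m=n-1$. A \emph{form} has degree $d$ in $n$ variables, and ``nonnegative'' and ``positive definite'' refer to $\R^n$. (For the orthant, see Example 1.) The letters $c,C$ denote positive constants that depend only on $n$, $d$ and the subdivision used, unless stated otherwise.

The unit sphere $S\subset\R^n$ carries its uniform probability measure $|\cdot|$. A \emph{rotation} is any $g\in O(n)$, random rotations are uniform, and $F^g(x)=F(gx)$. We write $B(x,\rho)$ for a real Euclidean ball and $\|f\|_U=\sup_U|f|$.

\subsection{Successive substitutions}

Let $\mathbb T_n=\{x\in\R^n: x_i\ge0,\ \sum x_i=1\}$.

\begin{definition}
A \emph{substitution set} is a finite set $L$ of invertible nonnegative matrices with column sums $1$ such that the simplexes $V\mathbb T_n$, $V\in L$, cover $\mathbb T_n$ and have disjoint interiors. The \emph{cells of level $k$} are the simplexes $DV_1\cdots V_k\mathbb T_n$, where $V_i\in L$ and $D$ is diagonal with entries $\pm1$. They tile $X=\{x:\sum|x_i|=1\}$. The set $L$ is \emph{convergent} if the largest diameter of a cell of level $k$ tends to $0$. It is \emph{regular} if, in addition, every cell $\sigma$ has volume at least $c(\diam\sigma)^m$.
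\end{definition}

The midpoint (edgewise) subdivision \cite{EG} is regular for every $n$. The sets $L_2$ and $L_3$ of \cite{HX} are regular, and the barycentric set is convergent. For any $L$, a cell contains a copy of its parent scaled by a fixed ratio, so its diameter is at least $c$ times that of the parent.

\begin{definition}
A form $F$ is \emph{trivially positive} on a cell with vertices $v_1,\dots,v_n$ if $F(\sum t_iv_i)$ has nonnegative coefficients. Algorithm SLS \cite{HX} starts from the cells of level $0$ and keeps subdividing the cells on which $F$ is not trivially positive. Let $T_L(F)$ be the number of cells in the final subdivision.
\end{definition}

\subsection{The distance to the complex zeros}

We use two standard facts.
\begin{itemize}
\item[(F1)] If a homogeneous polynomial of degree at most $d$ has maximum modulus $1$ on a unit sphere, then its modulus is at most $\tau$ on a fraction at most $C\tau^{1/d}$ of that sphere. This follows from the Remez inequality on a ball \cite{BG}.
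\item[(F2)] The members of a semialgebraic family have boundedly many connected components, and their projections have sections that form a semialgebraic family. A member of dimension one is a union of boundedly many points and $C^1$ arcs. Each arc can be parametrized by a coordinate so that the derivatives of all coordinates are monotone and of modulus at most $1$. These follow from cell decomposition and definable choice \cite{vdD}.
\end{itemize}

\begin{definition}
For a polynomial $f$ and a real point $x$, let $r_f(x)$ be the distance from $x$ to the set of complex zeros of $f$. For a positive definite form $F$, put
\[
\Gamma(F)=\int_S r_F(x)^{-m}\,dx .
\]
\end{definition}

The function $r_f$ is $1$-Lipschitz and semialgebraic in $(f,x)$. For a form it is homogeneous of degree $1$ and at most $1$ on $S$. Thus $\Gamma(F)=\Gamma(F^g)\ge1$.

\begin{lemma}\label{rad}
Let $f$ have degree at most $d$ in at most $n$ variables.
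\begin{itemize}
\item[(a)] If $f(x)\ne0$, then $|f(y)/f(x)-1|\le(1+|y-x|/r_f(x))^d-1$ for all $y$.
\item[(b)] If $r_f(x)\le\rho\le\rho'$, then $\|f\|_{B(x,\rho)}\le C(\rho/\rho')\|f\|_{B(x,\rho')}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $f(x+t(y-x))/f(x)=\prod_i(1-t/t_i)$ with at most $d$ factors and $|t_i|\ge r_f(x)/|y-x|$. Put $t=1$.

(b) By scaling and equivalence of norms, $|\nabla f|\le C\|f\|_{B(x,\rho')}/\rho'$ on the complex ball of radius $\rho'$ about $x$. That ball contains a zero of $f$ within $2\rho$ of every point of $B(x,\rho)$.
\end{proof}

\begin{lemma}\label{str}
Let $F$ be positive definite, and write $r=r_F$, $\Gamma=\Gamma(F)$.
\begin{itemize}
\item[(a)] On $S$ we have $r\ge c\min_SF/\max_SF$ and $r\ge e^{-C\Gamma}$.
\item[(b)] A connected subset of $S$ on which $r\le\rho\le1$ has diameter at most $C\Gamma\rho$.
\item[(c)] There is a set $A\subset S$ of at most $C$ points such that, with $W=C\Gamma$,
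\begin{equation}\label{centres}
r(x)\ge \dist(x,A)/W\qquad(x\in S).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound is Lemma \ref{rad}(b) with $\rho=r(x)$ and $\rho'=1$. For $a\in S$ we have $\Gamma\ge\int_S(r(a)+|x-a|)^{-m}dx\ge c\log(1/r(a))$.

(b) A connected set of diameter $D$ contains at least $D/(2\rho)$ points at mutual distances at least $2\rho$. The open caps of radius $\rho$ about them are disjoint, and $r\le2\rho$ on them. Each contributes at least $c$ to $\Gamma$.

(c) Let $Y$ be the set of local minimizers of $r|_S$. Each value in $r(Y)$ is the infimum of $r$ on a member of a countable base of $S$. So the semialgebraic set $r(Y)$ is countable, and by (F2) it has at most $C$ points. Form $A$ by taking one point from each component of each set $Y\cap\{r=v\}$, $v\in r(Y)$.

Given $x$, let $E$ be the component of $\{y\in S:r(y)\le r(x)\}$ that contains $x$, and let $y$ minimize $r$ on $E$. This sublevel set has finitely many components, so $y\in Y$. The component of $Y\cap\{r=r(y)\}$ through $y$ lies in $E$. Hence $E$ meets $A$, and (b) applies.
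\end{proof}

\subsection{The cost of a convergent subdivision}

We can now compare all convergent substitution sets on each single form.

\begin{theorem}\label{cost}
Let $F$ be positive definite. If $L$ is regular, then $T_L(F)\le C\Gamma(F)$. If $L$ is convergent, then $\E_g\,T_L(F^g)\ge c\Gamma(F)$.
\end{theorem}

\begin{proof}
Suppose that $r_F(x)\ge C\diam\sigma$ at a point $x$ of a cell $\sigma$. By Lemma \ref{rad}(a), $F(\sum t_iv_i)/F(x)$ is close to $(\sum t_i)^d$ on $\mathbb T_n$, so its coefficients are positive. Hence the algorithm terminates, and $r_F\le C\diam\sigma$ on every final cell $\sigma$, since either $\sigma$ has level $0$ or its parent was subdivided. For regular $L$ this gives $\int_\sigma r_F^{-m}\ge c$. Summing over $\sigma$ proves the upper bound.

For the lower bound, let $\rho$ run over $1,\frac12,\frac14,\dots$. The maximal cells of diameter at most $\rho$ tile $X$, and their diameters are at least $c\rho$. Let $X_\rho$ consist of the points whose barycentric coordinates in such a cell are all at least $1/(2n)$. This is a fraction $2^{-m}$ of $X$. With a large constant $\Lambda$, put
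\[
S_\rho=\{u\in S:\rho/(2\Lambda)<r_F(u)\le\rho/\Lambda\}.
\]
Fix $x\in X_\rho$, its cell $\sigma$, and $\hat x=x/|x|$. We claim that, given $g\hat x=u\in S_\rho$, the form $F^g$ is trivially positive on $\sigma$ with probability at most $1/2$.

Some vertex of $\sigma$ is at distance at least $c\rho$ from $x$. So there is a unit vector $e\perp\hat x$, independent of $g$, such that $\hat x+te$ lies in the cone over $\sigma$ for $0\le t\le c\rho$. Trivial positivity gives $F^g\le(2n)^dF^g(x)$ on $\sigma$, hence $F(u+t\,ge)\le CF(u)$ for these $t$. Write $F(u+v)=\sum_kF_k(v)$ for $v\perp u$, with $F_k$ homogeneous of degree $k$. It follows that
\[
\rho^k|F_k(ge)|\le CF(u)\quad\text{for all }k.
\]
On the other hand, $\|F\|_{B(u,\rho/2)}\ge c\Lambda F(u)$ by Lemma \ref{rad}(b). By homogeneity, some $k=k(u)$ therefore has $\rho^k\max_{|v|=1}|F_k(v)|\ge c\Lambda F(u)$. Since $ge$ is uniform on the unit sphere of $u^\perp$, (F1) bounds the probability by $C\Lambda^{-1/d}$. This proves the claim.

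Trivial positivity passes from a cell to its children. So if it fails on $\sigma$, the final cell containing $x$ lies in $\sigma$ and has volume at most $C\rho^m$. Now $T_L(F^g)$ is the integral over $X$ of the reciprocal volume of the final cell, and the sets $S_\rho$ are disjoint. Therefore
\[
\E_g\,T_L(F^g)\ge c\sum_\rho\rho^{-m}|S_\rho|\ge c\Gamma(F)-C .
\]
Since $T_L\ge1$, the lower bound follows.
\end{proof}

Thus, on average over rotations, no convergent substitution set improves on a regular one by more than a constant factor, on any positive definite form.

\section{Linear programs and folded subdivisions}

\begin{definition}
An \emph{LP of size $N$} is a cone $K$ of nonnegative forms that is a linear image of a polyhedral cone defined by at most $N$ inequalities and any number of equations. It \emph{certifies} the forms in $K$.
\end{definition}

The following lemma is the standard factorization \cite{Yan}.

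\begin{lemma}\label{yan}
Let $K$ be an LP of size $N$. Then $K$ is generated by at most $2^N$ forms. There are Borel functions $b_1,\dots,b_N\ge0$ on $S$ such that every $F\in K$ is a nonnegative combination of them on $S$.
\end{lemma}

\begin{proof}
Write $K=\pi\{y\in Y:\ell_i(y)\ge0,\ i\le N\}$ with $Y$ a vector space. The cone $K$ is pointed, and each extreme ray is the image of one of at most $2^N$ faces. For $x\in S$, Farkas' lemma gives $\pi(y)(x)=\sum_ib_i(x)\ell_i(y)$ on $Y$, with $b_i(x)\ge0$. The vector $b(x)$ of least norm is semialgebraic in $x$.
\end{proof}

The LP that holds all cells of level $k$ has size exponential in $k$. We shall let almost all cells of a level share their variables. It is convenient to work with cubes in affine charts. The $n$ \emph{chart polynomials} of $F$ are obtained by setting one variable equal to $1$. If they are nonnegative on $[-1,1)^m$, then $F$ is nonnegative.

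Fix an integer $R\ge2$ and put $h_k=R^{-k}$ for $k\in\Z$. A \emph{$k$-cube} is a half-open cube of the grid $h_k\Z^m$. Distances between real points of a chart are taken in the maximum norm $\|\cdot\|$; balls and $r_f$ remain Euclidean. A function has \emph{period $h$} if it is invariant under $h\Z^m$.

Let $\beta_\alpha$, $\alpha\in\{0,\dots,d\}^m$, be the tensor Bernstein polynomials on $[0,1]^m$. They are nonnegative and sum to $1$. The \emph{coefficients} of a polynomial on a cube are those in the rescaled basis $\beta_\alpha$. A function is \emph{$k$-positive} on a union of $k$-cubes if it has nonnegative coefficients on each of them. There are constants $C_0,C_1$ such that, for $\deg f\le d$ and any $k$-cube $Q$:
\begin{itemize}
\item[(B1)] the coefficients of $f$ on $Q$ have modulus at most $C_0\|f\|_Q$;
\item[(B2)] if $f(y)>0$ and $r_f(y)\ge C_1h_k$ for some $y\in Q$, they are all at least $f(y)/2$.
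\end{itemize}
Here (B1) is equivalence of norms, and (B2) follows from Lemma \ref{rad}(a) and (B1) for $f-f(y)$.

\begin{lemma}[Folding]\label{fold}
Let $f>0$ on $\R^m$ have degree at most $d$, let $W\ge1$, and let $R\ge C_2W^d$ with $C_2$ a large constant. Let $Q$ be a $k$-cube, let $a$ be within distance $h_k$ of $Q$, and let $l>k$. Denote by $U_i$ the union of the $i$-cube containing $a$ and its $3^m-1$ neighbours. Suppose that $r_f(a)\le h_l$ and that
\begin{equation}\label{neck}
r_f(y)\ge\|y-a\|/(4W)
\end{equation}
for $y\in(Q\cup U_{k+1})\setminus U_l$. Then there are functions $\Phi_{k+1},\dots,\Phi_l$ on $\R^m$ such that:
\begin{itemize}
\item[(a)] $\Phi_i$ has period $h_{i-2}$ and is a polynomial of degree at most $d$ on each $i$-cube;
\item[(b)] $f-\Phi_{k+1}$ is $(k+2)$-positive on $Q$, and $\Phi_i-\Phi_{i+1}$ is $(i+2)$-positive on $\R^m$ for $k<i<l$;
\item[(c)] $\Phi_l=f$ on $U_l$, and $\Phi_l=0$ outside $U_l+h_{l-2}\Z^m$.
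\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa_i=C_0\|f\|_{U_{i+1}}$ for $i<l$, and $\kappa_l=0$. This sequence is nonincreasing. Let $\Phi_i$ equal $f$ on $U_i$, extend it with period $h_{i-2}$, and let it equal $\kappa_i$ at all remaining points. Then (a) and (c) hold.

Let $k\le i<l$. We first show that
\begin{equation}\label{dom}
f-\kappa_{i+1}\ \text{ is $(i+2)$-positive on }\ (Q\cup U_{k+1})\setminus U_{i+1}.
\end{equation}
For $y$ in this set, $D=\|y-a\|\ge h_{i+1}$. By (\ref{neck}) and (B2), the coefficients of $f$ on the $(i+2)$-cube of $y$ are at least $f(y)/2$. This suffices if $i+1=l$. Otherwise $r_f(a)\le h_{i+2}$. Applying Lemma \ref{rad}(b) at $a$ and then Lemma \ref{rad}(a) at $y$, we get
\[
\kappa_{i+1}\le C\,\frac{h_{i+2}}{D}\,\|f\|_{B(a,D)}\le\frac{CW^d}{R}f(y)\le\frac{f(y)}2 .
\]
This proves (\ref{dom}).

No translate of $U_{k+1}$ by a nonzero period of $\Phi_{k+1}$ meets $Q$. So on $Q$ the function $f-\Phi_{k+1}$ equals $0$ in $U_{k+1}$ and $f-\kappa_{k+1}$ elsewhere, and (\ref{dom}) applies. Likewise, for $k<i<l$, on $U_i$ the function $\Phi_i-\Phi_{i+1}$ equals $0$ in $U_{i+1}$ and $f-\kappa_{i+1}$ elsewhere. By periodicity this settles $U_i+h_{i-2}\Z^m$. On any other $(i+2)$-cube, $\Phi_i=\kappa_i$, while $\Phi_{i+1}$ is $\kappa_{i+1}$ or a translate of $f|_{U_{i+1}}$. In both cases the coefficients of $\Phi_{i+1}$ are at most $\kappa_i$, by (B1).
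\end{proof}

Each difference in (b) is described by $O(R^{4m})$ nonnegative numbers, wherever $a$ lies. So the LP does not need to know the branch that the subdivision follows.

\section{Nonnegativity decision of forms by one linear program}

There are exponentially many subdivisions with $N$ cells. Can one small LP replace them? The following theorem gives the answer.

\begin{theorem}\label{upper}
For every $N\ge2$ there is an LP of size $N^C$ that certifies every positive definite form $F$ with $\Gamma(F)\le N$.
\end{theorem}

\begin{proof}
\emph{Step 1: charts.} Let $f(y)=F(x(y))$ be a chart polynomial. Then $r_f(y)\ge r_F(\hat x(y))$, where $\hat x(y)=x(y)/|x(y)|$. The map $\hat x$ is bi-Lipschitz on $[-4,4]^m$, and the image of this cube contains a neighbourhood of the image of $\Omega=[-3,3]^m$. Replace the set $A$ in (\ref{centres}) by its preimage in $[-4,4]^m$, and multiply $W$ by a constant. We obtain
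\begin{equation}\label{chart}
r_f(y)\ge\min(1,\dist(y,A))/W\qquad(y\in\Omega).
\end{equation}
By Lemma \ref{str} we may take $|A|\le C$ and $W=CN$. Put $R=\lceil C_2W^d\rceil$ and $J=\lceil CN\rceil$, so that $r_f>h_J$ on $\Omega$. The numbers $R$ and $J$ do not depend on $F$.

\emph{Step 2: the LP.} The $i$-th \emph{digit} of $y$ is $\lfloor R^iy\rfloor \bmod R\in(\Z/R)^m$. Let $I$ be a finite nonempty set of integers and $j=\max I$. An \emph{elementary function of type $I$} is the product of $\beta_\alpha(R^jy-\lfloor R^jy\rfloor)$ with the indicator that the digits in $I$ take prescribed values. A $j$-positive function of period $h_i$, $i<j$, is a nonnegative combination of elementary functions of type $\{i+1,\dots,j\}$.

For a $k$-cube $Q$, let $Q^*$ be the set of points within distance $2h_k$ of $Q$. We shall prove the following.

\medskip\noindent
\emph{Claim.} Let $0\le k\le J+2$, $Q^*\subset\Omega$ and $p=|A\cap Q^*|$. Then on $Q$ the polynomial $f$ is a nonnegative combination of elementary functions of types $I\subset[k,J+2]$ with $|I|\le4p+1$.
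\medskip

Let $z$ be a constant bound for $4|A|+1$. There are at most $(d+1)^m((J+4)R^m)^z\le N^C$ elementary functions with $I\subset[0,J+2]$ and $|I|\le z$. Require each chart polynomial to be a nonnegative combination of them on each $0$-cube in $[-1,1)^m$. These are linear equations in the form and in $N^C$ nonnegative unknowns, and they force nonnegativity. So the theorem follows from the claim.

\emph{Step 3: proof of the claim.} We use induction on $p$. If $k>J$, then $f$ is $k$-positive on $Q$ by (B2), and the type $\{k\}$ suffices. Let $k\le J$. If no point of $A$ is within $h_k$ of $Q$, then (\ref{chart}) and (B2) show that the type $\{k+1\}$ suffices. This covers $p=0$.

Otherwise choose $a\in A$ within $h_k$ of $Q$. Let $l$ be the largest integer greater than $k$ such that
\begin{equation}\label{stop}
r_f(a)\le h_l\quad\text{and}\quad\|a'-a\|\le h_l/2\ \text{ for all }a'\in A\cap Q^*,
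\end{equation}
and put $U=U_l$. If there is no such integer, put $l=k$ and $U=Q$. In both cases $l\le J$, and (\ref{stop}) fails for $l+1$.

Let $P$ be an $(l+2)$-cube in $U$. Then $P^*\subset Q^*$. We assert that $f$ agrees on $P$ with a nonnegative combination $\psi_P$ of elementary functions of types $I\subset[l+2,J+2]$ with $|I|\le4p-3$. If $|A\cap P^*|<p$, this is the induction hypothesis. If not, $A\cap Q^*$ lies in $P^*$, whose side is $5h_{l+2}\le h_{l+1}/2$. The failure of (\ref{stop}) then means that $r_f(a)>h_{l+1}$. Since $a\in P^*$, we get $r_f\ge C_1h_{l+2}$ on $P$, and the type $\{l+2\}$ suffices.

If $l=k$, multiply each $\psi_P$ by the indicator of the digits $k+1,k+2$ of $P$ and add. This proves the claim in that case.

If $l>k$, we check (\ref{neck}). A point $y\in(Q\cup U_{k+1})\setminus U_l$ has $h_l\le\|y-a\|\le2h_k$. Its distance from $A\cap Q^*$ is at least $\|y-a\|/2$, and its distance from $A\setminus Q^*$ is at least $h_k/2$. So (\ref{chart}) implies (\ref{neck}). By Lemma \ref{fold}, on $Q$,
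\[
f=(f-\Phi_{k+1})+\sum_{i=k+1}^{l-1}(\Phi_i-\Phi_{i+1})+\Phi_l .
\]
The first term has type $\{k+1,k+2\}$ on $Q$, and the $i$-th difference has type $\{i-1,\dots,i+2\}$. Each $\psi_P$ has period $h_{l+1}$, so
\[
\Phi_l=\sum_P\mathbf 1_{P+h_{l-2}\Z^m}\,\psi_P .
\]
Each indicator prescribes the four digits $l-1,\dots,l+2$. Hence all types lie in $[k,J+2]$ and have at most $4p+1$ elements.
\end{proof}

\section{Forms that no small linear program certifies}

Could some other LP be much better than subdivision on particular forms? We show that it cannot, once the form is rotated. The main tool says that a random arc rarely misses a set while passing very close to a prescribed point of it.

\begin{lemma}\label{hit}
Let $n\ge3$ and $0\le\tau\le\ell\le1$. Put $\gamma=\{e_1\cos s+e_2\sin s:|s|\le\ell\}$ and $x_0=e_1\cos\tau+e_3\sin\tau$. For every Borel set $Z\subset S$,
\[
\Pr{}_g\big(gx_0\in Z,\ g\gamma\cap Z=\emptyset\big)\le C(\tau/\ell)^{1/5}.
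\]
\end{lemma}

\begin{proof}
Replace $g$ by $gg'$ with $g'$ uniform in $O(3)$, and condition on $g$. This reduces the lemma to $n=3$. Let $\omega_s$ be the rotation by the angle $s$ about $e_3$, with $s$ uniform in $[-\ell/2,\ell/2]$. Let $\mu$ and $\nu$ be the laws of $\omega_se_1$ and $\omega_sx_0$. The rotation $g\omega_s$ is uniform, and $\omega_s\gamma$ contains the support of $\mu$. So the probability is at most
\[
\E_g\big[\nu(g^{-1}Z)\,\mathbf 1\{\mu(g^{-1}Z)=0\}\big]\le\big(\E_g\,|(\nu-\mu)(g^{-1}Z)|^2\big)^{1/2}.
\]
Let $P_k$ be the Legendre polynomials. For a signed measure $\sigma$, the formula $\|\sigma\|_k^2=\iint P_k(x\cdot y)\,d\sigma\,d\sigma$ defines a seminorm. Expand $\mathbf 1_Z=\sum_k\chi_k$ in spherical harmonics. Schur orthogonality and the addition formula give
\[
\E_g\,|(\nu-\mu)(g^{-1}Z)|^2=\sum_{k\ge1}\|\chi_k\|_{L^2}^2\,\|\nu-\mu\|_k^2\le\sup_{k\ge1}\|\nu-\mu\|_k^2 .
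\]
Since $|P_k'|\le k^2$ on $[-1,1]$, we have $\|\delta_x-\delta_y\|_k\le k|x-y|$, and hence $\|\nu-\mu\|_k\le k\tau$. Bernstein's inequality $|P_k(\cos\vartheta)|\le(k\sin\vartheta)^{-1/2}$ \cite[Theorem 7.3.3]{Sz} gives $\|\mu\|_k^2,\|\nu\|_k^2\le C(k\ell)^{-1/2}$. Therefore
\[
\|\nu-\mu\|_k\le C\min\big(k\tau,(k\ell)^{-1/4}\big)\le C(\tau/\ell)^{1/5}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
Let $K$ be an LP of size $N$, let $F\neq0$ be a form, and suppose that $\theta=\Pr_g(F^g\in K)>0$. Then $F$ is positive definite and
\[
\Gamma(F)\le C(N/\theta)^{22n}.
\]
\end{theorem}

\begin{proof}
Normalize $\max_SF=1$, and put $\eps=\min_SF=F(x_*)\ge0$ and $M=N/\theta$.

\emph{Step 1: there are few scales.} Normalize the at most $2^N$ generators of $K$ to have maximum $1$ on $S$. By Carath\'eodory's theorem, each $F^g\in K$ is a nonnegative combination of at most $C$ of them. One generator $G$ has coefficient at least $c$, so $G(g^{-1}x_*)\le C\eps$. By (F1),
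\begin{equation}\label{depth}
\theta\le C\,2^N\eps^{1/d}.
\end{equation}
Thus $\eps>0$ and $\log(1/\eps)\le CM$. By Lemma \ref{str}(a), $r_F$ ranges over at most $CM$ dyadic scales on $S$. Hence for some $\rho\le1$,
\begin{equation}\label{scale}
\Gamma(F)\le CM(w/\rho)^m,\qquad\text{where } E=\{x\in S:r_F(x)\le\rho\},\quad w=|E|^{1/m}.
\end{equation}
If $n=2$, the zeros of $F$ form at most $d$ complex lines, so $w\le C\rho$ and we are done. Let $n\ge3$. We may assume that $w/\rho$ exceeds a large constant times $N^2$.

\emph{Step 2: a long arc close to the complex zeros.} The sphere is covered by $2n$ Lipschitz graphs over coordinate hyperplanes. So the projection of $E$ to some coordinate axis has length at least $cw$. Apply (F2) to a section of this projection. We obtain an arc $\phi$ in $E$, parametrized as in (F2) by an interval of length at least $cw$.

Put $\ell_0=\sqrt{w\rho}$. The interval contains at least $cw/\ell_0$ disjoint closed subintervals of length $\ell_0$, and $\phi'$ has total variation at most $C$. On one of them $\phi'$ varies by at most $C\ell_0/w$. There every point of the chord is within $C\ell_0^2/w=C\rho$ of the arc. Project the chord radially and put $\ell=\ell_0/6$. We get an arc $\{u(s):|s|\le3\ell\}$ of a great circle, parametrized by length, on which $r_F\le C\rho$.

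\emph{Step 3: a nearby point where $F$ is large.} Let $\lambda$ be the maximum of $F$ on this arc. Since $F(u(s))/\cos^ds$ is a polynomial of degree at most $d$ in $\tan s$, there is $|s_1|\le\ell$ with $F(u(s_1))\ge c\lambda$. By Lemma \ref{rad}(b) and homogeneity, there is $x_0\in S$ within $CN\rho$ of $u(s_1)$ such that
\[
F(x_0)>2N\lambda .
\]
By our assumption, $CN\rho$ is small compared with $\ell$. Let $\gamma$ be the subarc of length $2\ell$ centred at the point of the circle nearest to $x_0$. Up to a rotation, $(x_0,\gamma)$ is as in Lemma \ref{hit}, with $\tau\le CN\rho$. Also $F\le\lambda$ on $\gamma$.

\emph{Step 4: the union bound.} Take the functions $b_i$ of Lemma \ref{yan}. Those that are zero or unbounded never contribute. Discard them, and normalize the others to have supremum $1$. If $F^g\in K$, then $F(x)=\sum_ia_ib_i(g^{-1}x)$ on $S$ with $0\le a_i\le1$. Some $i$ has $a_ib_i(g^{-1}x_0)>2\lambda$, whereas $a_ib_i\le\lambda$ on $g^{-1}\gamma$. Since $\lambda\ge\eps$, one of the sets
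\[
\{b_i>2^{-j}\},\qquad i\le N,\quad \eps<2^{-j}<1,
\]
contains $g^{-1}x_0$ and misses $g^{-1}\gamma$. There are at most $CNM$ such sets, and they do not depend on $g$. Lemma \ref{hit} gives $\theta\le CNM(N\rho/\ell)^{1/5}$. Hence $\ell/\rho\le CM^{11}$ and $w/\rho\le CM^{22}$. Now (\ref{scale}) completes the proof.
\end{proof}

Putting the three theorems together, we obtain the main result.

\begin{theorem}\label{main}
Let $L$ be regular, and let $\mathcal F$ be a nonempty rotation-invariant set of positive definite forms. Put $T=\sup_{F\in\mathcal F}T_L(F)$, and let $N$ be the least size of an LP that certifies all of $\mathcal F$. Then
\[
c\,T^{1/(22n)}\le N\le T^{\,C}.
\]
In particular, $N$ is finite if and only if $T$ is finite.
\end{theorem}

\begin{proof}
We have $T\ge2^n$. By Theorem \ref{cost} and rotation invariance, $T$ and $\sup_{\mathcal F}\Gamma$ agree up to constant factors. Apply Theorem \ref{upper}, and Theorem \ref{lower} with $\theta=1$.
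\end{proof}

\section{A hierarchy with exponential convergence}

When the points of $A$ are far apart, one folding suffices. The proof of Theorem \ref{upper} then becomes the following algorithm.

\medskip\noindent
\textbf{Algorithm (FLP)}\\
Input: integers $R\ge2$ and $J\ge1$, and a form $F$ whose coefficients may be unknowns.\\
Output: linear inequalities whose solvability implies that $F$ is nonnegative.\\
step1: For each chart polynomial $f$ and each $1$-cube $Q\subset[-1,1)^m$, do step2 and step3.\\
step2: Introduce unknown functions $\Psi_2,\dots,\Psi_J$, where $\Psi_i$ has period $h_{i-2}$ and is given by its coefficients on the $i$-cubes of one period. Put $\Psi_{J+1}=0$.\\
step3: Require $f-\Psi_2$ to be $3$-positive on $Q$. For $2\le i\le J$, require $\Psi_i-\Psi_{i+1}$ to be $(i+2)$-positive on one period.
\medskip

Adding the differences shows that $f\ge0$ on $Q$. So the algorithm defines an LP $K_{R,J}$ of size $n(2d+2)^mR^{5m}J$. By self-similarity, the constraints for all $2\le i<J$ have the same rational matrix.

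\begin{definition}
A zero $a\in S$ of a nonnegative form $G\ne0$ is \emph{round} if the lowest nonzero homogeneous part of $G(a+v)$, $v\perp a$, is positive definite on $a^\perp$. Equivalently, for some $k$, $G(x)$ is comparable to $|x-a|^k$ for $x\in S$ near $a$.
\end{definition}

\begin{theorem}\label{round}
Let $G\ne0$ be a nonnegative form whose zeros on $S$ are all round, and let $H$ be positive definite. There is $R_0=R_0(G,H)$ such that $G+\eps H\in K_{R,J}$ whenever $R\ge R_0$ and $R^{-J}\le\eps\le1$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $G$ and $H$. Put $F=G+\eps H$. Round zeros are isolated, so some finite nonempty $A\subset S$ contains all the zeros. For $x\in S$ and $D=\dist(x,A)/4$, roundness gives $\|G\|_{B(x,D)}\le CG(x)$. The same holds for $H$, and hence for $F$. By Lemma \ref{rad}(b), $r_F(x)\ge cD$. So (\ref{centres}), and therefore (\ref{chart}) in each chart, holds with $A$ and $W$ independent of $\eps$. For large $R$, Lemma \ref{str}(a) gives $r_f\ge c\eps>h_{J+1}$, and $|A\cap Q^*|\le1$ for every $1$-cube $Q$.

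If no point of $A$ is within $h_1$ of $Q$, then $f$ is $3$-positive on $Q$, and we take all $\Psi_i=0$. Otherwise let $a$ be that point. As in Section 4, (\ref{neck}) holds, now on all of $Q\cup U_2$. Together with $r_f(y)\ge r_f(a)-\sqrt m\|y-a\|$, this gives $r_f\ge c\,r_f(a)$ on $Q\cup U_2$.

If $r_f(a)>h_2$, then again $f$ is $3$-positive on $Q$. If not, let $l$ be the largest integer with $r_f(a)\le h_l$, so that $2\le l\le J$. Take $\Psi_i=\Phi_i$ from Lemma \ref{fold} for $i\le l$, and $\Psi_i=0$ for $i>l$. It remains to see that $\Phi_l$ is $(l+2)$-positive. This follows from (B2), since $r_f\ge ch_{l+1}$ on $U_l$.
\end{proof}

For instance, suppose that a linear cost is minimized over the nonnegative forms in an affine space containing a positive definite form $H$, and that an optimal $G\neq0$ has only round zeros. Then $(G+\eps H)/(1+\eps)$ is feasible. So for $R\ge R_0$, replacing nonnegativity by $K_{R,J}$ changes the optimum by $O(R^{-J})$.

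Next we show that roundness is the exact condition. Let $F$ be nonconstant on $S$, with minimum $\lambda_*$. A minimizer is \emph{round} if it is a round zero of $F-\lambda_*|x|^d$. For an LP $K$ put
\[
\mathrm{err}(F,K)=\lambda_*-\sup\{\lambda:F-\lambda|x|^d\in K\}.
\]

\begin{theorem}\label{dich}
Let the form $F$ be nonconstant on $S$.
\begin{itemize}
\item[(a)] Put $R=2+\lfloor\log J\rfloor$, so that $K_{R,J}$ has size $O(J\log^{5m}J)$. If all minimizers of $F$ on $S$ are round, then $\mathrm{err}(F,K_{R,J})\le2^{-J}$ for all large $J$.
\item[(b)] Let $K_1,K_2,\dots$ be any LPs, with $K_N$ of size $N$. If some minimizer is not round, then for almost every $g$ we have $\mathrm{err}(F^g,K_N)\ge N^{-C}$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $G=F-\lambda_*|x|^d$ and $G_\eps=G+\eps|x|^d$. Part (a) follows from Theorem \ref{round}.

In (b), multiplicative constants may depend on $F$. Let $a$ be a zero of $G$ that is not round. The lowest part of $G(a+v)$ has some degree $k\le d$, is nonnegative, and vanishes at a unit vector $e\perp a$. Let $\eps=t^{k+1}$ with $t$ small. At each point $a+se$ with $0\le s\le t$ we have $G_\eps\le Ct^{k+1}$, while within distance $2t$ there is a point with $G_\eps\ge ct^k$. By Lemma \ref{rad}(a), $r_{G_\eps}\le Ct^{1+1/d}$ on this segment, and hence on its radial projection to $S$. Lemma \ref{str}(b) gives
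\[
\Gamma(G_\eps)\ge ct^{-1/d}\ge c\,\eps^{-1/(d(d+1))}.
\]
If $\mathrm{err}(F^g,K_N)<\eps$, then $G_\eps^g$ lies in $K_N+\R_{\ge0}|x|^d$, an LP of size $N+1$. By Theorem \ref{lower} this has probability at most $CN\eps^{1/q}$, where $q=22nd(d+1)$. Take $\eps=N^{-3q}$ and apply the Borel--Cantelli lemma.
\end{proof}

For fixed $R\ge R_0$, Theorem \ref{round} gives an error exponentially small in the size. This order is best possible. Indeed, (\ref{depth}) and the same Borel--Cantelli argument give $\mathrm{err}(F^g,K_N)\ge3^{-dN}$ for almost every $g$ and all large $N$, whether or not the minimizers are round.

\section{Examples}

\textbf{Example 1.} Minimizing a form $F$ of any degree on $\mathbb T_n$ is the same as minimizing $F(x_1^2,\dots,x_n^2)$ on $S$. A minimizer on $\mathbb T_n$ with strict complementarity and second-order sufficiency gives minimizers on $S$ with positive definite Hessian, and these are round. Both conditions hold for generic $F$ \cite{Nie}. So Theorem \ref{dich}(a) applies to generic forms on the simplex, the setting of \cite{HX}, including those minimized on the boundary.

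\medskip
\textbf{Example 2.} Let $G_0$ be a positive definite quaternary quartic that is not a sum of squares, and put $G(x)=G_0(x_2,\dots,x_5)$ on $\R^5$. Its zeros $\pm e_1$ are round, so Algorithm FLP reaches accuracy $\eps$ with $O(\log(1/\eps))$ inequalities.

Sums of squares need degree a power of $1/\eps$ here. The argument is a crude form of the localization behind the sharp degree bounds of \cite{Blo,ZG}. Suppose that $G+\eps=|q|^2$ on $S$, where $\eps\le1$ and $q$ is a vector of polynomials of degree $k$. In the local coordinates $(x_2,\dots,x_5)$ at $e_1$, Bernstein's inequality bounds the third derivatives of $q$ by $Ck^3$. Let $q_2$ be the quadratic Taylor polynomial of $q$, and put $h=\eta k^{-3}$. If $\eps\le\eta h^4$, then $|q_2(hs)|^2/h^4=G_0(s)+O(\eta)$ for $|s|\le1$. This is impossible for small $\eta$, because sums of squares of quadratics form a closed cone. Hence $k\ge c\eps^{-1/12}$, with $c$ depending on $G_0$.

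\medskip
\textbf{Example 3.} The form $G=x_1^2x_2^2+x_2^4+x_3^4$ vanishes on $S$ only at $\pm e_1$, and these zeros are not round. In the given coordinates $G+\eps|x|^4$ is trivially positive on every cell. After a random rotation, every convergent subdivision needs on average at least a power of $1/\eps$ cells, and every LP that succeeds with probability $1/2$ has size at least a power of $1/\eps$. So finitely many zeros do not suffice for exponential convergence, and rotations cannot be omitted from the lower bounds.

\medskip
The exponents in this paper have not been optimized, and the constants in Algorithm FLP are large. The equivalence concerns linear programs only; we do not know a corresponding form-by-form description for semidefinite programs.

\end{document}
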